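\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\rt}{\trianglelefteq}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Length}{Length}
\DeclareMathOperator{\Morphism}{MorphIm}

\begin{document}

\title{The First-Order Theory of Word Equations with Two Variables per Equation Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existential theory of word equations is decidable, but one quantifier alternation makes it undecidable. We prove that alternation is harmless when each equation contains at most two distinct variables: over every finite alphabet, the full first-order theory of such equations, with regular constraints, is decidable. There is no restriction on negation, on the number of variables in a sentence, or on how often they occur. The theory remains decidable when arbitrary word equations are imposed on the variables of an outermost existential block, so the result contains Makanin's theorem. In particular, the two-variable fragment of the theory of concatenation is decidable, whereas the three-variable fragment is undecidable over two or more letters. The proof shows that every quantifier can be restricted to words of computably bounded combinatorial complexity.
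\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A$ be a finite alphabet. A \emph{word equation} is an expression $U=V$ whose sides are words made of letters from $A$ and variables. It holds under an assignment of words to the variables if both sides evaluate to the same word. Word equations are the atomic formulae of the first-order theory of concatenation. A \emph{regular constraint} is an additional atom $x\in L$, where $L\subseteq A^*$ is a regular language.

Quine~\cite{quine} showed that the full theory is undecidable. Makanin~\cite{makanin} proved that its existential part is decidable, and Schulz~\cite{schulz} added regular constraints. There seems to be little room between these results. Durnev~\cite{durnev} proved undecidability for positive sentences with prefix $\forall\exists^3$; see~\cite{zetkina} for further undecidable fragments. Day, Ganesh, He, Manea and Nowotka~\cite{day} examined the boundary systematically. They reduced the undecidable $\exists^*\forall^*$ theory to a single quantified inequation and showed that the positive $\exists^*\forall^*$ theory is decidable. Continuing work of B\"uchi and Senger~\cite{senger}, they also proved that many natural predicates make the existential theory undecidable. The most prominent case they left open, equality of lengths, has recently been shown to be undecidable as well~\cite{gambhir,mansutti}; the second of these papers also credits an announcement by Li.

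The decidable fragments with alternation that we know of are severely restricted. The positive $\exists^*\forall^*$ theory forbids negation. The theorem of Vazenin and Rozenblat~\cite{vazenin} forbids negation and needs an infinite alphabet. The theory of queues~\cite{rybina} only allows letters to be attached at the ends of a word. Equations with two variables have been studied in depth~\cite{hmelevskii,charatonik,ilie,dabrowski}, but that work concerns satisfiability and the shape of solution sets. For the subword order, which has no concatenation, the two-variable fragment is decidable~\cite{karandikar}.

\paragraph{Our Contributions:}
We place the boundary along a different parameter, the number of distinct variables in one equation. If every equation has at most two, then the whole first-order theory is decidable, with regular constraints. Thus one may use atoms such as
\[
y=x\ta x\tb x,\qquad xy=yx,\qquad x\ta\tb y=y\tb\ta x,\qquad x\ta x\tb y=y\tb x\ta x,
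\]
on any pairs of variables, under arbitrary Boolean connectives and quantifiers. These atoms copy words, test for a common period, and describe the Sturmian family of solutions of the third equation. The single three-variable atom $x=yz$ already gives Quine's theory.

The main result, Theorem~\ref{thm:main}, is stronger in two ways. First, an equation may have more variables if it is \emph{guarded}, that is, if its variables are tied together by two-variable equations (Definition~\ref{def:binary}). We call the resulting formulae \emph{binary}. Second, we decide all sentences
\[
\exists x_1,\ldots,x_n.\ (\psi\land\varphi),
\]
where $\psi$ is an arbitrary existential formula and $\varphi$ is binary. Hence word equations remain decidable when all predicates definable by binary formulae are added at once. One such predicate is primitivity, which word equations cannot express~\cite{kmp}.

The proof uses a complexity measure for words, which we call \emph{width}. It is the largest number of distinct symbols on one level of a fixed hierarchical parsing. Quantifiers over words of bounded width can be handled by automata. The main work is to show that words of large width are never needed. All words connected to a very wide word by a short chain of nontrivial two-variable equations are built from copies of one common \emph{core}, separated by short constants. The core can be exchanged for a word of moderate width without changing the truth of the formula.

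Several tools are adapted from earlier work. Parsing at local minima is a form of locally consistent parsing~\cite{mehlhorn,christiansen}. The use of such parsings for word equations goes back to~\cite{kmp} and to Je\.z's recompression~\cite{jez}. Restricting quantifiers to simple witnesses is the method of Ferrante and Rackoff~\cite{ferrante}, and we justify it through Gaifman's locality theorem. We do not use Makanin's theorem, and we obtain no elementary bound on the running time.

We also record limits of the result. Three variable names give undecidability, and so does adding equality of lengths, letter counting, or the relation $y\in x^*$. Finally, a short argument settles the question from~\cite{day} of whether the existential theory with the morphic-image predicate is undecidable over two letters. It is.

\paragraph{Organization:}
Section~\ref{sec:prelim} defines binary formulae and states the results we cite. Section~\ref{sec:width} treats words of bounded width. Section~\ref{sec:wide} constructs cores of wide words. Section~\ref{sec:dec} proves the main theorem, Section~\ref{sec:undec} contains the undecidability results, and Section~\ref{sec:concl} lists open questions.

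\section{Preliminaries}
\label{sec:prelim}

The empty word is $\varepsilon$. An integer $p\geq1$ is a \emph{period} of $w$ if $w[i]=w[i+p]$ whenever both positions exist. So a word with no period $\leq d$ is longer than $d$. A \emph{border} of $w$ is a shorter word that is both a prefix and a suffix of $w$; a border $u$ gives the period $|w|-|u|$. If $u\neq\varepsilon$ and $w$ is a prefix of $uw$, then $w$ is a prefix of $u^\omega$. We use two standard facts~\cite{lothaire}. Two nonempty words commute if and only if they have the same primitive root. A word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$ (Fine and Wilf).

Let $\$$ be a new letter. A \emph{pattern} is a word $W$ over $A\cup\{\$\}$, and $W[v]$ is the result of replacing every $\$$ by $v$. A pattern has \emph{cost} at most $m$ if it can be built from single letters in at most $m$ steps. Each step concatenates two words built earlier, or raises one to an arbitrary nonnegative power.

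\begin{lemma}\label{lem:onevar}
If $W\neq W'$ are patterns and $W[v]=W'[v]$, then $v$ is a prefix of a power of some $\$$-free factor of $W$ or $W'$.
\end{lemma}
\begin{proof}
Assume $v\neq\varepsilon$ and cancel the longest common prefix of $W$ and $W'$. One remainder then starts with $\$$. The other equals $u$ or starts with $u\$$, for some $u\in A^+$. So $v$ is a prefix of $uv$.
\end{proof}

Let $E$ be an equation in the variables $x,y$. Let $T_E(x)$ say that substituting the value of $x$ turns the two sides into the same word over $A\cup\{y\}$. Cutting both sides at the occurrences of $y$, as in~\cite{day}, shows that $T_E(x)$ is either false or a conjunction of equations in $x$ alone. Define $T'_E(y)$ symmetrically. The \emph{link} of $E$ is the formula
\[
\lambda_E(x,y):=E\land\lnot T_E(x)\land\lnot T'_E(y).
\]
Thus $E$ is equivalent to $\lambda_E(x,y)\lor T_E(x)\lor T'_E(y)$. For example, the link of $xy=yx$ says that $x$ and $y$ are nonempty and commute.

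\begin{definition}\label{def:binary}
A \emph{guarded equation} is the conjunction of an arbitrary equation with links between its variables, such that the links form a connected graph on these variables. A formula is \emph{binary} if it is built by Boolean connectives and quantifiers from regular constraints, equations with at most two distinct variables, and guarded equations.
\end{definition}

For instance, $x=yz$ can be guarded by the links of $xy=yx$ and $yz=zy$. A nonempty word $x$ is primitive exactly when no $y,z$ satisfy this guarded equation. On $\ta^+$, the same guarded equation defines addition.

We cite two theorems from logic. The first combines the theorems of Feferman and Vaught~\cite{fv} and B\"uchi~\cite{buchi}. B\`es~\cite{bes} presents results of this kind through finite automata whose transitions are labelled by formulae.

\begin{theorem}\label{thm:fv}
Consider the logic with variables $i,j,\ldots$ for natural numbers and variables $f,g,\ldots$ for finitely supported functions $\mathbb N\to\mathbb N$. Its atoms are $i<j$ and $\pi(f_1(i),\ldots,f_m(i))$, where $\pi$ is a Presburger formula. Truth of sentences of this logic is decidable.
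\end{theorem}

The \emph{Gaifman graph} of a relational structure joins two elements if they occur together in a tuple of some relation. The next statement follows from Gaifman's theorem~\cite{gaifman}.

\begin{theorem}\label{thm:gaifman}
Let $\bar x,\bar x'$ be tuples in a relational structure. Suppose that the substructures induced by their neighbourhoods of radius $7^r$ in the Gaifman graph are isomorphic, by a map sending $\bar x$ to $\bar x'$. Then $\bar x$ and $\bar x'$ satisfy the same formulae of quantifier rank at most $r$.
\end{theorem}

\section{Words of Bounded Width}
\label{sec:width}

Consider a word over a linearly ordered alphabet. A \emph{run} is a maximal block of equal letters. A \emph{valley} is a run that is immediately preceded and immediately followed by larger letters. Cutting a nonempty word just before every valley divides it into \emph{pieces}; the empty word has no pieces. No two cuts are at adjacent positions. A piece has no valley of its own, so the letters of its runs first increase and then decrease. Hence a piece with $k$ distinct letters has at most $2k$ runs.

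Fix a linear order on $A_0=A$. Let $A_{i+1}=A_i^+$, viewed as an alphabet. We order it lexicographically by run-length encodings, which are sequences of pairs (letter, exponent). Let $\ex:A_{i+1}^*\to A_i^*$ be the morphism that spells out each letter. For $w\in A^*$, put $w^{(0)}=w$ and let $w^{(i+1)}\in A_{i+1}^*$ be the sequence of pieces of $w^{(i)}$. Then $|w^{(i)}|\leq1$ for all large $i$.

\begin{definition}
The \emph{width} $\wid(w)$ is the maximum, over all levels $i$, of the number of distinct letters in $w^{(i)}$.
\end{definition}

The parsing of a product differs from those of its factors only near the junction.

\begin{lemma}\label{lem:junction}
Let $z=xy$. For every $i$ there are factorizations
\[
x^{(i)}=X_is_i,\qquad y^{(i)}=t_iY_i,\qquad z^{(i)}=X_im_iY_i
\]
with $|s_i|,|t_i|,|m_i|\leq5$, where $s_0=t_0=m_0=\varepsilon$ and $X_i=Y_i=\varepsilon$ for large $i$. Moreover,
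\begin{equation}\label{eq:cert}
\ex(s_{i+1})=p_is_i,\qquad \ex(t_{i+1})=t_iq_i,\qquad \ex(m_{i+1})=p_im_iq_i,
\end{equation}
where $p_i$ is the last piece of $X_i$ and $q_i$ is the first piece of $Y_i$ (or $\varepsilon$ if there is none).
\end{lemma}
\begin{proof}
Put $X_0=x$ and $Y_0=y$. Let $X_{i+1}$ be the sequence of pieces of $X_i$ without the last, and $Y_{i+1}$ the sequence of pieces of $Y_i$ without the first. These words get shorter until they are empty.

Every valley of $X_i$ or $Y_i$ remains a valley of $X_im_iY_i$. Any other valley starts at the last run of $X_i$, at a letter of $m_i$, or at the first letter of $Y_i$. Since cuts are not adjacent and $|m_i|\leq 5$, this gives at most $1+3$ further cuts. They divide $p_im_iq_i$ into at most five pieces, which form $m_{i+1}$. The same argument applies to $X_is_i$ and $t_iY_i$.
\end{proof}

Each letter of $w^{(i)}$ expands to an interval of $w$. For $a\in A_i$, let $\Pos_a(w)$ be the set of starting positions of the intervals that belong to occurrences of $a$. By Lemma~\ref{lem:junction},
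\begin{equation}\label{eq:pos}
\Pos_a(xy)=\Pos_a(x)\cup\bigl(|x|+\Pos_a(y)\bigr)
\end{equation}
for all but at most $15$ letters $a$ on each level. We call the others \emph{exceptional} for the product $x\cdot y$.

\begin{lemma}\label{lem:closure}
For all words $x,y$ and all $n\geq0$, we have $\wid(x)\leq|x|$, $\wid(xy)\leq\wid(x)+\wid(y)+15$ and $\wid(x^n)\leq\wid(x)+30$. Every factor of $x$ has width at most $\wid(x)+30$.
\end{lemma}
\begin{proof}
Only the claim about $w=x^n$ is not immediate from the definition and~\eqref{eq:pos}. Suppose that $a$ occurs in $w^{(i)}$ but not in $x^{(i)}$, and is exceptional for neither $w\cdot x$ nor $x\cdot w$. Then $\Pos_a(w)=\Pos_a(wx)=\Pos_a(xw)=|x|+\Pos_a(w)$. This is impossible, as the set is finite and nonempty and $x\neq\varepsilon$.
\end{proof}

In particular, $\wid(Z[v])$ is bounded by a computable function of $\wid(v)$ and the cost of $Z$. A word with a period $\leq d$ has width at most $d+60$.

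\begin{lemma}\label{lem:bounded}
Truth is decidable for sentences over word equations and regular constraints in which every quantifier is restricted to the words of width at most some given number.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:closure} we may introduce variables of bounded width for subterms, so that all atoms have the form $z=xy$ or $x\in L$. We translate into the logic of Theorem~\ref{thm:fv}. There we can quantify over finite sequences of integer tuples of fixed dimension, indexed by levels, and impose Presburger conditions on each level. By a finite case distinction, these conditions may also refer to bounded entries of adjacent levels.

\emph{Codes.} Let $w\neq\varepsilon$ have width at most $k$. Name the letters of $w^{(0)}$ by themselves. For $i\geq1$, name the letters occurring in $w^{(i)}$ by $1,2,\ldots$ in increasing order. Record $i$ of the code of $w$ lists the distinct letters of $w^{(i+1)}$ in increasing order, each as a run-length encoding over the names of level $i$. It has at most $k$ entries, with at most $2k$ runs each, so it is a tuple of fixed dimension. For large $i$ it consists of one entry of length one; we represent this record by the zero tuple. The empty word gets a special code.

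The set of codes is definable. We first require that each record is a strictly increasing list of run-length encodings which, for $i\geq1$, uses exactly the names supplied by the previous record. Read from the top, the records then determine words $w_i\in A_i^+$ with $w_i=\ex(w_{i+1})$. Let $F_i$ be the set of factors of $w_i$ of length two, written with names. It is bounded data, it is empty for large $i$, and it is determined by $F_{i+1}$ and record $i$. We require that no listed entry has a valley, and that for each $PQ\in F_{i+1}$ the first run of $Q$ is a valley of $\ex(PQ)$. These conditions hold exactly when $w_{i+1}$ is the sequence of pieces of $w_i$ for every $i$.

\emph{Regular constraints.} Let $\mu$ be a morphism to a finite monoid that recognizes $L$. The values under $\mu$ of the fully expanded letters of level $i$ are bounded data. Together with record $i$ they determine the values on level $i+1$ in a Presburger-definable way, because powers in a finite monoid are ultimately periodic.

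\emph{Concatenation.} Given codes of $x,y,z$, we keep track of which names in the three codes denote the same letter of $A_i$. This is again bounded data, determined level by level. We assert that there are a level $n$ and words $s_i,t_i,m_i,p_i,q_i$ over the named letters, such that:
\begin{itemize}
\item $s_i,t_i,m_i$ have length at most $5$, and $p_i,q_i$ have at most $2k$ runs;
\item $s_0=t_0=m_0=\varepsilon$, and \eqref{eq:cert} holds for $i<n$;
\item $s_n=x^{(n)}$, $t_n=y^{(n)}$ and $m_n=z^{(n)}$, and these words have length at most one.
\end{itemize}
Equality of words with boundedly many runs is a Presburger condition, so this is expressible. If $z=xy$, the assertion holds by Lemma~\ref{lem:junction}. Conversely, \eqref{eq:cert} shows by induction that $m_i$ and $s_it_i$ expand to the same word over $A$. For $i=n$ this gives $z=xy$.
\end{proof}

\section{Two-Variable Equations over Wide Words}
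\label{sec:wide}

\subsection{Roots}

Fix $d\geq1$ and let $C$ be the set of words over $A$ of length at most $d$. We call $z$ a \emph{root} of $w$, and write $z\rt w$, if $w\in z(Cz)^*$. This relation is reflexive and transitive. We call $z$ \emph{$d$-wide} if $\wid(z)>2d+135$.

\begin{lemma}\label{lem:simple}
Let $z$ be $d$-wide.
\begin{enumerate}
\item[(i)] The word $z$ is not a prefix of a power of $ps$, if $p$ has a period $\leq d$ and $s\in C$. In particular, $z$ has no period $\leq d$.
\item[(ii)] If $zsp=ps'z$ with $s,s'\in C$ and $p\in A^*$, then $s=s'$.
\item[(iii)] There is at most one $s\in C$ for which $zs$ is not primitive.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:closure}, $\wid(ps)\leq2d+75$. So a prefix of a power of $ps$ has width at most $2d+135$.

(ii) We have $|s|=|s'|$, and may assume that this length is positive. On some level there is a letter $a$ that occurs for $z$, does not occur for $s$ or $s'$, and is exceptional for none of the products $z\cdot s$, $zs\cdot p$, $p\cdot s'$, $ps'\cdot z$. Mark the positions $\Pos_a(z)$ in $z$ and $\Pos_a(p)$ in $p$. By~\eqref{eq:pos}, the equation also holds for the marked words.

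The word $p$ has a mark, since otherwise the first marks of the two sides would be at different positions. Let $z_0,p_0$ be the prefixes of $z,p$ before the first mark, and $z_1,p_1$ their suffixes after the last mark. Comparing the ends of the two sides gives $z_0=p_0$ and $z_1=p_1$. Now compare the multisets of words lying between consecutive marks. After removing those inside $z$ and $p$, we are left with $z_1sp_0=p_1s'z_0$. Hence $s=s'$.

(iii) Let $zs$ and $zs'$ be proper powers of primitive words $u$ and $u'$, with $|u|\leq|u'|$. Both lengths are periods of $z$, so $d<|u|\leq|u'|\leq(|z|+d)/2$. If $|u|=|u'|$ or $|u|+|u'|\leq|z|$, then $u=u'$, in the second case by the theorem of Fine and Wilf. Then $|s|\equiv|s'|$ modulo $|u|$, so $s=s'$.

In the remaining case $|u|>|z|-|u'|\geq|u'|-d$. The word $z$ has borders of lengths $|z|-|u|$ and $|z|-|u'|$. The longer one has period $|u'|-|u|\leq d$ and length at least $|u|-d$. So $u$ is a word with a period $\leq d$ followed by a word of $C$, contrary to (i).
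\end{proof}

For $d$-wide $z$ we define a root $\rho(z)\rt z$. If some $zs$ with $s\in C$ is not primitive, then its primitive root is longer than $d$, and we write it as $\rho(z)s$. Otherwise we put $\rho(z)=z$. In both cases $z=(\rho(z)s)^k\rho(z)$ for some $s\in C$ and $k\geq0$.

We say that $z$ \emph{covers} $w$ if $w$ is a prefix of a word in $z(Cz)^*$ and also a suffix of a possibly different word in $z(Cz)^*$.

\begin{lemma}\label{lem:cover}
If $z$ is $d$-wide, $z$ covers $w$, and $|w|\geq|z|$, then $\rho(z)\rt w$.
\end{lemma}
\begin{proof}
We use induction on $|w|$. By the suffix condition, $w=uw_1$, where $z\rt w_1$ and $u$ is a proper suffix of $zs'$ for some $s'\in C$. If $u=\varepsilon$, we are done. Otherwise $|u|>d$, because $z$ is a prefix of $uz$. So $u=ps'$ for a proper suffix $p$ of $z$.

By the prefix condition, $w=zsw'$, where $s\in C$ and $w'$ is a prefix of a word in $z(Cz)^*$. Write $uz=zsp'$, so that $p'$ is a prefix of $w'$. The lengths of $p$ and $p'$ differ by at most $d$. If $|p'|=|z|$, then $u=zs$ and $z\rt w$. If $|p'|>|z|$, then $z$ is a border of $p'$, which gives $z$ a period $\leq d$. So we may assume $|p'|<|z|$.

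Now $p$ and $p'$ are both borders of $z$. If their lengths differ, the longer one has a period $\leq d$, and hence so does $p$. As $z$ is a prefix of $(ps')^\omega$, this contradicts Lemma~\ref{lem:simple}(i). Thus $p=p'$ and $ps'z=zsp$, so $s=s'$ by Lemma~\ref{lem:simple}(ii). Therefore $zs$ commutes with the shorter nonempty word $ps$, and so $\rho(z)\rt p$.

If $w_1=z$, then $w'=p$. Otherwise $|w'|\geq|z|$ and $z$ covers $w'$, so the induction hypothesis applies. In both cases $\rho(z)\rt w'$, and hence $\rho(z)\rt zsw'=w$.
\end{proof}

\subsection{Cores}

From now on, fix a binary formula $\varphi$. Let $c\geq1$ bound $|UV|$ for all equations $U=V$ in $\varphi$. Let $\mu$ be a morphism from $A^*$ onto a monoid with $M$ elements that recognizes all regular constraints of $\varphi$. We regard $\varphi$ as a formula over the relational structure $\mM$ with universe $A^*$ and the following relations:
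\begin{itemize}
\item $\lambda_E$, $T_E$ and $T'_E$ for each two-variable equation $E$ of $\varphi$, including those in guards;
\item the one-variable equations and the guarded equations of $\varphi$;
\item the preimages of the single elements under $\mu$.
\end{itemize}

Two words are \emph{adjacent} if one of the links holds between them, in either order. \emph{Distance} refers to this graph, and $B(y,R)$ is the ball of radius $R$ around $y$. Balls can be infinite. The entries of a tuple in any relation of $\mM$ are at distance at most $c$ from each other.

If $x$ and $y$ are adjacent, then substituting $x$ leaves a nontrivial equation for $y$. Its constant segments are products of at most $c$ letters and copies of $x$. Lemmas~\ref{lem:onevar} and~\ref{lem:closure} give
\begin{equation}\label{eq:lip}
\wid(y)\leq c(\wid(x)+16)+90 .
\end{equation}
Thus all words close to a very wide word are wide. The next lemma shows that they share a core.

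\begin{lemma}\label{lem:core}
Let $R\geq1$ and $d=c(4R+1)$. One can compute numbers $H,m$ with the following property. Let $y=ay^\circ a'$ with $|a|=|a'|=cR$, and let $z_0\rt y^\circ$ with $\wid(z_0)>H$. Then there are a word $z$ and a pattern $Z\in\$(C\$)^*$ of cost at most $m$ such that
\[
z_0=Z[z]\qquad\text{and}\qquad B(y,R)\subseteq C(zC)^+ .
\]
\end{lemma}
\begin{proof}
The words to which we apply $\rho$ or Lemma~\ref{lem:cover} arise from $z_0$ or from elements of $B(y,R)$, by deleting at most $d$ letters at the ends and applying $\rho$ at most $2R$ times. By~\eqref{eq:lip} and Lemma~\ref{lem:closure}, we can compute $H$ so that all such words are $d$-wide.

\emph{Aligning adjacent words.} Let $x,x'\in B(y,R)$ be adjacent. Cancel the common prefix and the common suffix of the two sides of the equation that links them. The result is a nontrivial equation. As $x$ and $x'$ are longer than $c$, each side contains a variable. One side starts with a variable. The other starts with a word $u\in A^*$, $|u|\leq c$, followed by a variable. These two variables differ, since otherwise $u\neq\varepsilon$ and $x$ or $x'$ would have period $|u|$.

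Say the equation has the form $x'\cdots=ux\cdots$. If we split off $\ell$ letters from the left of $x$ and $\ell+|u|$ letters from the left of $x'$, then the leading constants cancel. We treat the right ends in the same way. The trimmed words then satisfy an equation whose sides begin with different variables and end with different variables.

Choose a tree of shortest paths from $y$ that spans $B(y,R)$. Start with $y^\circ$ and propagate the trimming along the tree. Each $x$ in the ball is trimmed to a word $x^\circ$ by deleting between $0$ and $2cR$ letters at each end. In the equation for a tree edge, consecutive variables are now separated by words of $C$.

Let $p$ and $q$ be the trimmed words of a tree edge, with $|p|\leq|q|$. Then $p$ is a prefix and a suffix of $q$. Read the side that starts with the variable for $p$, up to the first occurrence of the other variable if there is one. This shows that
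\begin{equation}\label{eq:alpha}
q\text{ is a prefix of }\alpha[p]^\omega\text{ for some }\alpha\in(\$C)^+\text{ with at most $c$ letters }\$ .
\end{equation}
The symmetric statement holds at the right end. So $p$ and $q$ cover each other.

\emph{Finding the root.} We construct words $z_1,\ldots,z_R$ such that $z_j\rt x^\circ$ for all $x$ of depth at most $j$ in the tree. For $j=0$ this is the hypothesis. Given $z_j$, let $w$ be a shortest word among $z_j$ and the trimmed words of depth $j+1$. Put $v=\rho(w)$ and $z_{j+1}=\rho(v)$.

We claim that $z_j=Z_j[v]$ for a pattern $Z_j\in\$(C\$)^*$ whose cost is bounded in terms of $c$ and $d$. Write $w=(vs)^kv$. If $w=z_j$, the claim is clear. Otherwise $w$ has depth $j+1$; let $x^\circ$ be its trimmed parent. Then $|w|\leq|z_j|\leq|x^\circ|$, and $z_j$ is a prefix and a suffix of $x^\circ$. So $w$ covers $z_j$, and $v\rt z_j$ by Lemma~\ref{lem:cover}. By~\eqref{eq:alpha}, $z_j$ is a prefix of $\alpha[w]^\omega\in(vC)^\omega$. Two occurrences of $v$ cannot start at a distance between $1$ and $d$. Hence the factorizations of $z_j$ and of $\alpha[w]^\omega$ place their copies of $v$ at the same positions. It follows that
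\[
z_j=\alpha[w]^n\,\alpha'[w]\,(vs)^l\,v
\]
for some $n,l\geq0$ and some prefix $\alpha'\in(\$C)^*$ of $\alpha$. This proves the claim.

Consequently $v$, and hence $z_{j+1}$, is a root of all trimmed words of depth at most $j$. A trimmed word of depth $j+1$ is covered by its trimmed parent, and therefore by $v$. It is at least as long as $v$, so it has the root $z_{j+1}$ by Lemma~\ref{lem:cover}.

Take $z=z_R$, and obtain $Z$ by composing the patterns of the $R$ steps.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that $v$ and $v'$ have no period $\leq2d+c$, and that $\mu(v)=\mu(v')$. Then $X[v]\mapsto X[v']$, for $X\in C(\$C)^+$, is an isomorphism between the substructures of $\mM$ induced on $C(vC)^+$ and $C(v'C)^+$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:onevar}, $X$ is determined by $X[v]$ and also by $X[v']$. So the map is a bijection, and it preserves $\mu$. Substitute patterns from $C(\$C)^+$ into an equation of length at most $c$. All $\$$-free factors of the two sides have length at most $2d+c$. By the same lemma, the equation holds for $v$ exactly when the sides are identical patterns, and likewise for $v'$.
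\end{proof}

\section{Decidability with Unrestricted Quantifiers}
\label{sec:dec}

We want to exchange cores while preserving an arbitrary system of equations. This needs two preparations. For a finite set $\Delta$ of new letters, a \emph{substitution} is a morphism $(A\cup\Delta)^*\to A^*$ that fixes $A$ and erases no letter. A system is \emph{triangular} if all its equations have the form $x=yz$ or $x=a$ with $a\in A$. Every system can be made triangular by adding variables.

The first lemma is a version for width of familiar facts about principal and minimal solutions~\cite{lothaire,plandowski}.

\begin{lemma}\label{lem:lift}
Let $\sigma$ be a solution of a triangular system with at most $N$ variables and at most $N$ equations. There are a set $\Delta$ of at most $N$ new letters, a solution $\tau$ over $A\cup\Delta$, and a substitution $\theta$ with $\sigma=\theta\tau$, such that the following holds. If $k\geq1$ and $\theta'$ is a substitution with $\wid(\theta'(\delta))\leq k$ for all $\delta\in\Delta$, then $\wid(\theta'\tau(x))\leq N(k+30)$ for all variables $x$.
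\end{lemma}
\begin{proof}
Among all $(\Delta,\tau,\theta)$ with $\sigma=\theta\tau$ and no unused letter in $\Delta$, choose one that minimizes $\sum_x|\tau(x)|$. Call a set of positions in the words $\tau(x)$ \emph{closed} if, for each equation $x=yz$, it contains a position of $\tau(x)$ exactly when it contains the corresponding position of $\tau(y)$ or $\tau(z)$.

Every nonempty closed set contains the last position of some $\tau(x)$. Otherwise, glue each position of the set to its successor, and replace each maximal glued factor by a new letter standing for that factor. This gives a shorter solution through which $\sigma$ factors. The occurrences of any one letter form a closed set, so $|\Delta|\leq N$.

Now fix a level $i$. For each equation $x=yz$, discard the letters that are exceptional for $\theta'\tau(y)\cdot\theta'\tau(z)$. For each nonempty $\tau(x)=Wb$ with last letter $b$, discard those exceptional for $\theta'(W)\cdot\theta'(b)$. At most $30N$ letters are discarded.

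Let $a$ be a remaining letter that occurs in some $(\theta'\tau(x))^{(i)}$. Consider, for all $x$, the positions of $\tau(x)$ whose image under $\theta'$ contains an element of $\Pos_a(\theta'\tau(x))$. By~\eqref{eq:pos} they form a nonempty closed set, which therefore contains a last position. By~\eqref{eq:pos} again, $a$ occurs in $\theta'(b)^{(i)}$ for the letter $b$ at that position. So there are at most $Nk$ such letters $a$.
\end{proof}

The second lemma provides substitutions that create no accidental roots. It uses very long runs, which have small width.

\begin{lemma}\label{lem:generic}
Let $L\geq M$. For each $\delta\in\Delta$, let $t_\delta,t'_\delta\in A^*$ have length at most $L$ and no period $\leq M$, and let $e_\delta\in A^+$ have length at most $M$. Call a word over $A\cup\Delta$ \emph{tame} if its factors in $A^*$ have length at most $3L$. There are exponents $n_\delta\geq1$ such that the substitution $\theta'(\delta)=t_\delta e_\delta^{n_\delta}t'_\delta$ has these properties.
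\begin{enumerate}
\item[(i)] It is injective on tame words.
\item[(ii)] Let $W$ be tame and $\theta'(W)=vs_1v\cdots s_kv$, where all $|s_i|\leq L$ and $v$ has no period $\leq M$. Then $W=Vs_1V\cdots s_kV$ for a word $V$ with $\theta'(V)=v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the exponents so that the lengths $|e_\delta^{n_\delta}|$ are at least $30L$ and differ pairwise by at least $3L$. Let $I_\delta$ be the maximal interval of $\theta'(\delta)$ with period $|e_\delta|$ that contains $e_\delta^{n_\delta}$. It contains neither the first nor the last position of $\theta'(\delta)$, and its length determines $\delta$. Let $u_\delta$ be the factor on $I_\delta$, extended by one letter on each side.

Let $W$ be tame. Call an occurrence in $\theta'(W)$ \emph{displayed} if it comes from a letter of $W$. An interval of $\theta'(W)$ with a period $\leq M$ contains no displayed $t_\delta$ or $t'_\delta$. If its length is at least $10L$, it therefore lies in a displayed $\theta'(\delta)$, and by Fine and Wilf it lies in $I_\delta$. So the displayed intervals $I_\delta$ are exactly the maximal intervals of length at least $10L$ with a period $\leq M$. By Fine and Wilf again, the interior of any occurrence of $u_\delta$ is such a maximal interval. Hence every occurrence of $u_\delta$, and so of $\theta'(\delta)$, is displayed. This proves (i).

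For (ii), consider a displayed $I_\delta$. It contains no copy of $v$, so it meets at most two of the copies. One of them shares at least $(30L-L)/2\geq10L$ positions with it. Suppose that this copy does not contain the whole occurrence of $u_\delta$. Then $v$, and hence $\theta'(W)$, begins or ends with a factor of length $10L$ with a period $\leq M$. This is impossible, so the copy contains $u_\delta$.

The same occurrence of $u_\delta$ appears in the first and in the last copy of $v$, and both are displayed. The first shows that the part of $\theta'(\delta)$ to the left of $u_\delta$ fits inside $v$. The last shows the same on the right. Thus every displayed $\theta'(\delta)$ lies inside one copy of $v$. Since all occurrences are displayed, all copies contain them at the same places, and they decode to one word $V$.
\end{proof}

We can now bound the width of witnesses.

\begin{proposition}\label{prop:narrow}
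Given $\varphi$, numbers $r,k\geq1$, and a system $\mS$ of arbitrary word equations in $n$ variables, one can compute $k'$ with the following property. For every solution $\bar x$ of $\mS$ there is a solution $\bar x'$ such that:
\begin{enumerate}
\item[(i)] $\wid(x'_i)\leq k'$ for all $i$, and $x'_i=x_i$ whenever $\wid(x_i)\leq k$;
\item[(ii)] $\bar x$ and $\bar x'$ satisfy the same formulae of quantifier rank at most $r$ in $\mM$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $R_0=c7^r$ and $R=3nR_0$. Take $d,H,m$ from Lemma~\ref{lem:core} for this $R$.

\emph{Step 1: enlarging the system.} For each $x_i$ of width greater than $H+d+30$, apply Lemma~\ref{lem:core} with $z_0=x_i^\circ$. We get a word $z_i$ and a pattern $Y_i\in A^{cR}\,\$(C\$)^*A^{cR}$ of bounded cost with
\[
x_i=Y_i[z_i],\qquad B(x_i,R)\subseteq C(z_iC)^+ .
\]
Add variables for $z_i$ and for the intermediate words in the construction of $Y_i[z_i]$. Record each concatenation step by its equation, and each step $u=t^l$ with $t\neq\varepsilon$ by the equation $tu=ut$. Next, for each pair $x_i,x_j$ at distance at most $R$, add variables for the vertices of a shortest path between them, together with the equations underlying its links.

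Make the system triangular. Its numbers of variables and equations are at most a computable $N$ that does not depend on $\bar x$. Let $\sigma$ be its solution just described, and take $\Delta,\tau,\theta$ from Lemma~\ref{lem:lift}. For a variable with value $u$ under $\sigma$, we write $\tilde u$ for its value under $\tau$.

In a step $u=t^l$, the words $\tilde t$ and $\tilde u$ are powers of a common word. The ratio of their exponents is $|u|/|t|=l$, so $\tilde u=\tilde t^{\,l}$. Therefore
\begin{equation}\label{eq:formal}
\tilde x_i=Y_i[\tilde z_i].
\end{equation}

\emph{Step 2: finding a gap.} Using~\eqref{eq:lip} and Lemma~\ref{lem:closure}, compute $k=h_0<h_1<\cdots<h_{2N+2}$ so that every word $u$ with $\wid(u)>h_{j+1}-30$ has these properties:
\begin{enumerate}
\item[(a)] all words in $B(u,R)$ have width greater than $N(h_j+30)$;
\item[(b)] $\wid(u)>H+d+30$;
\item[(c)] if $u=Z[v]$ for a pattern $Z$ of cost at most $m$, then $v$ has no period $\leq\max(M,2d+c)$;
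\item[(d)] $u=twt'$, where $|w|\geq M$ and both $t$ and $t'$ have width in $(h_j,h_j+16]$.
\end{enumerate}
For (d), take the shortest prefix and the shortest suffix of width greater than $h_j$. If they overlapped, or left fewer than $M$ letters between them, the width of $u$ would be bounded in terms of $h_j$ and $M$.

Since $|\Delta|\leq N$, there is an even $j\leq2N$ such that no $\theta(\delta)$ has width in $(h_j,h_{j+2}]$. Put $h=h_j$ and $G=h_{j+1}$. Call $\delta$ \emph{light} if $\wid(\theta(\delta))\leq h$, and \emph{heavy} otherwise.

\emph{Step 3: replacing the heavy letters.} For light $\delta$, put $\theta'(\delta)=\theta(\delta)$. From now on we regard the light letters in the words $\tilde u$ as replaced by these values.

For heavy $\delta$, use (d) to write $\theta(\delta)=twt'$, with $|w|\geq M$ and with $t,t'$ of width in $(G,G+16]$. Two prefixes of $w$ of length at most $M$ have the same image under $\mu$, and every element of the monoid is the image of a word of length at most $M$. So there are words $p,e,q$ of length at most $M$, with $e\neq\varepsilon$, such that $\mu(pe^lq)=\mu(w)$ for all $l\geq1$. By (c), neither $t$ nor $t'$ has a period $\leq M$. Define $\theta'(\delta)$ by Lemma~\ref{lem:generic}, with $t_\delta=tp$, $e_\delta=e$ and $t'_\delta=qt'$. Here we take $L$ larger than $M$, $d$, and the lengths of all words $t_\delta$, $t'_\delta$ and $\tilde u$.

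Then $\theta'\tau$ is a solution; write $u'=\theta'(\tilde u)$ for its values. We have $\mu\theta'=\mu\theta$. The widths of the words $\theta'(\delta)$ are bounded in terms of $G$ and $M$, whatever the exponents are. So Lemma~\ref{lem:lift} gives a computable bound $k'$ on all $\wid(u')$.

Call a variable heavy if $\tilde u$ contains a heavy letter, and light otherwise. For a light variable, $u'=u$ and $\wid(u)\leq N(h+30)$. To see the bound, apply Lemma~\ref{lem:lift} with the heavy letters sent to single letters. For a heavy variable, both $u$ and $u'$ contain a factor of width greater than $G$. So both have width greater than $G-30$ and satisfy (a)--(c). This proves (i). By (a), heavy and light variables have values at distance greater than $R$, in both solutions.

\emph{Step 4: comparing balls.} Let $x_i$ be heavy. By (b), the word $z_i$ was defined, and by~\eqref{eq:formal} it is heavy too. We have $x'_i=Y_i[z'_i]$, so Lemma~\ref{lem:core} applies to $x'_i$ with $z_0=z'_i$. It gives a word $v'$ and a pattern $Z\in\$(C\$)^*$ of cost at most $m$ with
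\[
z'_i=Z[v'],\qquad B(x'_i,R)\subseteq C(v'C)^+ .
\]
By Lemma~\ref{lem:generic}(ii), $\tilde z_i=Z[V]$ for a word $V$ with $\theta'(V)=v'$. Put $v=\theta(V)$. Then $z_i=Z[v]$, and so $B(x_i,R)\subseteq C(vC)^+$. We also have $\mu(v)=\mu(v')$. By (c), Lemma~\ref{lem:transfer} applies and gives an isomorphism $f_i:X[v]\mapsto X[v']$. It sends $x_i$ to $x'_i$. Its domain and range contain the two balls, so it maps $B(x_i,R)$ onto $B(x'_i,R)$ and preserves the distance from the centre.

Suppose that $x'_j\in B(x'_i,R)$, say $x'_j=X[v']$ with $X\in C(\$C)^+$. The words $\tilde x_j$ and $X[V]$ are tame, so they are equal by Lemma~\ref{lem:generic}(i). Hence $x_j=X[v]$. Thus $f_i(x_j)=x'_j$ and $x_j\in B(x_i,R)$.

Conversely, suppose that $x_j\in B(x_i,R)$. By (a), all variables on the path added in Step~1 are heavy. Their new values satisfy the equations of the path. By (c), neither their old nor their new values have a period $\leq c$. By Lemma~\ref{lem:onevar}, each of the predicates $T_E$ and $T'_E$ is constant on such words. So the links still hold, and $x'_j\in B(x'_i,R)$.

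\emph{Step 5: applying locality.} Join $i$ and $j$ if $x_i$ and $x_j$ are at distance at most $3R_0$, and call the connected components \emph{clusters}. By Steps~3 and~4, $\bar x'$ has the same clusters, and each cluster is entirely light or entirely heavy.

On the neighbourhood of radius $R_0$ of a light cluster, take the identity map. For a heavy cluster, pick one of its indices $i$. The neighbourhood lies in $B(x_i,R)$, and $f_i$ maps it onto the corresponding neighbourhood for $\bar x'$. Neighbourhoods of different clusters are more than $R_0\geq c$ apart, so no tuple of a relation meets two of them. The union of these maps is therefore an isomorphism between the neighbourhoods of radius $R_0$ of $\bar x$ and $\bar x'$, and it sends $\bar x$ to $\bar x'$.

Each tuple of a relation has diameter at most $c$, and $R_0=c7^r$. So this isomorphism restricts to one between the neighbourhoods of radius $7^r$ in the Gaifman graph. Theorem~\ref{thm:gaifman} gives (ii).
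\end{proof}

\begin{theorem}\label{thm:main}
The following problem is decidable. Given a finite alphabet $A$, an existential formula $\psi(\bar x)$ over arbitrary word equations and regular constraints, and a binary formula $\varphi(\bar x)$, does $\exists\bar x.\,(\psi\land\varphi)$ hold in $A^*$?
\end{theorem}
\begin{proof}
Move the quantifiers of $\psi$ into the outer block and put its matrix in disjunctive normal form. Treat each disjunct separately. Replace an inequation $U\neq V$ by $u=U\land v=V\land u\neq v$, with new variables $u,v$. Move the literals $u\neq v$ and the regular constraints into $\varphi$. So we may assume that $\psi$ is a system $\mS$ of equations. Let $r\geq1$ bound the quantifier rank of $\varphi$.

For each subformula $\chi$ of $\varphi$ over $\mM$ and each $k\geq1$, we construct a formula $\chi^k$. All its quantifiers have width bounds, and it agrees with $\chi$ on tuples of width at most $k$. Atoms are unchanged, and the construction commutes with Boolean connectives. For $\chi=\exists y.\,\eta(\bar u,y)$, take $k'\geq k$ from Proposition~\ref{prop:narrow} for the empty system in the variables $\bar u,y$. Put
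\[
\chi^k:=\exists y.\,\bigl(\wid(y)\leq k'\land\eta^{k'}\bigr).
\]
This is correct: the proposition replaces any witness $y$ by one of width at most $k'$, and it leaves $\bar u$ unchanged. Universal quantifiers are handled by negation.

Finally, apply Proposition~\ref{prop:narrow} to $\mS$. It gives a number $k$ such that, if $\mS\land\varphi$ has a solution, it has one with all widths at most $k$. Whether $\mS\land\varphi^k$ has such a solution is decidable by Lemma~\ref{lem:bounded}.
\end{proof}

\begin{corollary}\label{cor:main}
Over every finite alphabet, and in the presence of regular constraints, the following are decidable:
\begin{enumerate}
\item[(i)] the first-order theory of word equations with at most two distinct variables per equation;
\item[(ii)] the two-variable fragment of the first-order theory of concatenation;
\item[(iii)] the existential theory of word equations extended by all predicates defined by binary formulae.
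\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is the case of Theorem~\ref{thm:main} without $\psi$, and (ii) is a special case of (i). For (iii), name the arguments of the predicates by new existential variables and pass to disjunctive normal form. Binary formulae are closed under negation and conjunction.
\end{proof}

\section{Undecidability Results}
\label{sec:undec}

In this section $A$ contains two distinct letters $\ta,\tb$. Three variables per equation give the full theory of concatenation, so Corollary~\ref{cor:main}(i) is optimal in this parameter. The same is true of (ii). We include the short proof, which uses Quine's idea of coding a finite set by one word.

\begin{proposition}
Truth in $A^*$ is undecidable for sentences over word equations that use three variable names.
\end{proposition}
\begin{proof}
For a term $W$ in the variable $y$, the statement that $W$ is a factor of $x$ is expressed by
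\[
\exists z.\,\bigl((\exists y.\,x=yz)\land(\exists x.\,z=Wx)\bigr).
\]
Take a deterministic two-counter machine with states $q\geq2$. Represent the counter values $i,j$ by $y=\ta^{i+1}\tb\ta^{j+1}$. Say that $x$ \emph{lists} the configuration $(y,q)$ if $\tb\tb y\tb^q\ta$ is a factor of $x$. Every word lists a finite set of configurations. Every finite set is listed exactly by the concatenation of its blocks, because an isolated $\tb$ occurs only in the middle of a block.

The form of $y$ is expressed by $\exists x\exists z.\,(y=\ta x\tb z\ta\land x\ta=\ta x\land z\ta=\ta z)$, and the zero tests are expressed similarly. A counter operation relates $y$ to $\ta y$ or to $y\ta$. So, using only $x,y,z$, we can say that some $x$ lists a set that contains the initial configuration, is closed under steps, and contains no rejecting configuration. This sentence is true if the machine accepts and false if it rejects. These two sets of machines are recursively inseparable, since two-counter machines simulate Turing machines~\cite{minsky}.
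\end{proof}

The theorem depends on the binary relations being equations. Recall three predicates from~\cite{day}. $\Length(x,y)$ says that $|x|=|y|$. $Eq_\ta(x,y)$ says that $x$ and $y$ contain equally many letters $\ta$. $\Morphism(x,y)$ says that $y=h(x)$ for some morphism $h:A^*\to A^*$.

\begin{proposition}
The theory in Corollary~\ref{cor:main}(i) becomes undecidable when any one of $\Length$, $Eq_\ta$, $\Morphism$ or $y\in x^*$ is added.
\end{proposition}
\begin{proof}
The theory of the positive integers with successor and divisibility is undecidable~\cite{robinson}. We interpret it, always using $y=x\ta$ for the successor. On $\ta^+$, both $\Morphism(x,y)$ and $y\in x^*$ say that $|x|$ divides $|y|$. In the other two cases, represent a number by all words with that length, or with that many letters $\ta$, respectively. Then $i$ divides $j$ exactly when some representative of $i$ in $\ta^*\tb$ commutes with some representative of $j$.
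\end{proof}

For $\Morphism$, even the existential theory is undecidable. This was proved in~\cite{day} for three or more letters, and left open for two.

\begin{proposition}
Over $A=\{\ta,\tb\}$, the existential theory of word equations with $\Morphism$ is undecidable.
\end{proposition}
\begin{proof}
Let $|x|_\ta$ be the number of letters $\ta$ in $x$. B\"uchi and Senger~\cite{senger} proved undecidability for word equations with the two relations $y=\ta^{|x|_\ta}$ and $y=\tb^{|x|_\tb}$. By symmetry, it suffices to define the first. We use
\[
y\ta=\ta y\land\exists q.\,\bigl(q\tb=\tb q\land\Morphism(yy\ta\ta,q\tb)\land\Morphism(xy\ta q\tb,yy\ta)\bigr).
\]
If $y=\ta^{|x|_\ta}$, take $q=\tb^{2|y|+1}$. Conversely, suppose that the formula holds. Then $y\in\ta^*$, $q\in\tb^*$ and $|q\tb|\geq2|y|+2$. So the morphism in the last atom erases $\tb$. It maps $\ta$ to some $\ta^i$ with $i(|x|_\ta+|y|+1)=2|y|+1$. This forces $i=1$ and $|y|=|x|_\ta$.
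\end{proof}

\section{Conclusion}
\label{sec:concl}

Over a finite alphabet with at least two letters, the first-order theory of word equations is decidable with two variables per equation and undecidable with three. The same threshold holds for the number of variable names in a sentence. The decidable logic can also be used as a constraint language for arbitrary word equations.

We leave three questions open. The first is the complexity of the theory, and in particular whether its two-variable fragment is elementary. The second is whether reversal can be added; our parsing is not invariant under it. The third is whether decidability survives if the variables of the outermost existential block may occur freely in every equation, without counting towards the limit of two.

\end{document}
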